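# ON THE MAXIMAL ORDER OF NEWTON-TYPE METHODS WITH MEMORY: $1+\sqrt6$ FOR SCALAR ANALYTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that approximate a simple zero of a real analytic function $f$ of one variable by evaluating $f$ and $f'$ alternately. The evaluation points may be chosen freely, and neither memory nor arithmetic is restricted. We prove that the maximal $R$-order per pair of evaluations is $1+\sqrt6=3.449\ldots$. The King–Werner method has order $1+\sqrt2$ at this cost, and $3$ is the classical limit when $f$ and $f'$ are evaluated at the same points. The order $1+\sqrt6$ is attained by a midpoint method with memory which, under a gamma-condition with known $\gamma$, converges on a ball of radius proportional to $1/\gamma$. Conversely, for every method there is one analytic function on which all larger orders fail. This upper bound on the order holds in every nonzero real Banach space.

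**AMS Subject Classification.** 65H05, 65J15, 65Y20, 41A05.

**Key Words.** Newton-type method, King–Werner method, methods with memory, maximal order, gamma-condition, Birkhoff interpolation.

## 1. Introduction

Let $f$ be a real analytic function of one variable, and let $x^*$ be a simple solution of

$$f(x)=0. \tag{1.1}$$

A step of Newton's method costs one value of $f$ and one value of $f'$. This paper determines how fast a method can converge at that price. We say that $\{x_n\}$ has $R$-order at least $p$ if $|x_n-x^*|=O(q^{p^n})$ for some $q\in(0,1)$.

King [7] showed that order $2$ can be exceeded by moving the derivative to a predicted midpoint:

$$z_n=\frac{x_n+y_n}{2},\qquad x_{n+1}=x_n-\frac{f(x_n)}{f'(z_n)},\qquad y_{n+1}=x_{n+1}-\frac{f(x_{n+1})}{f'(z_n)}. \tag{1.2}$$

The order of (1.2) is $1+\sqrt2$. Werner [13] proved this in Banach spaces, and a variant appears in [10]. Argyros and Hilout [1] studied the local convergence of the method under a gamma-type condition at $x^*$. Their paper, which is our starting point, obtains (1.2) by comparing points at which one derivative value can replace the mean of the derivative between $x_n$ and $x^*$. This leads to the question of the best possible choice of points, together with the best possible use of the values.

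The answer is classical when $f$ and $f'$ are evaluated at the same points. Hermite interpolation of more and more old data gives orders that increase to $3$ (Traub [12]), and Brent, Winograd and Wolfe [3] proved that $3$ cannot be exceeded. Castro Marín [4] recently obtained the corresponding bound $2\cdot3^{n-1}$ for $n$ pairs of evaluations.

Derivative values at separate points are known to be useful in methods without memory (Jarratt [6], Brent [2]). They lead to Birkhoff interpolation problems, which can be singular, and so are not covered by bounds for Hermitian information such as Werschulz's [14]. The general bound comes from Colbrook's proof [5] of the Kung–Traub conjecture [8]: $2n$ evaluations give order at most $2^{2n-1}$, that is, a factor $4$ per pair. To our knowledge, the maximal order for the information used by (1.2) had only been located between $3$ and $4$.

We show that it equals

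$$\lambda=1+\sqrt6 .$$

* Under a gamma-condition with known $\gamma$, a method with the midpoint rule of (1.2) satisfies $\gamma|x_n-x^*|\le\varepsilon^{\lambda^n/4}$ whenever its starting errors are at most $\varepsilon/\gamma$ and $\varepsilon$ is below an absolute constant (Theorem 2.3). Keeping the data of just one previous step already gives $R$-order at least $1+\sqrt5>3$ (Corollary 2.4).
* Every deterministic method that evaluates $f$ and $f'$ alternately has worst-case error at least $\varepsilon^{4\lambda^n}$ after $n$ steps, for fixed $n$, $\gamma=1$ and small initial error bound $\varepsilon$. There is also a single analytic $f$ on which its $R$-order is at most $\lambda$ (Theorem 3.8). Both statements extend to real Banach spaces (Corollary 3.9).

The number $\lambda$ arises as follows. Let $\eta_i$ be the size of $x_i-x^*$ and let $\Pi_n=(\eta_1\cdots\eta_n)^2$. The old data determine the first Taylor coefficients of $f$ at $x^*$ to within about $\Pi_{n-1}$. A new pair $f(x_n),f'(z_n)$ normally reduces the uncertainty in $f(x^*)$ by the factor $\eta_n^2$. At the midpoint the quadratic term almost cancels, and the factor becomes $\eta_n|y_n-x^*|$. The prediction $y_n$ can be made accurate to within $\Pi_{n-1}^2$. Thus $\eta_{n+1}\approx\Pi_{n-1}^3\eta_n$, which corresponds to $\lambda=1+6/(\lambda-1)$.

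Two ideas in the converse are borrowed. Keeping the zero away from the zeros of certain Wronskians is Colbrook's device [5]. Building one analytic function by corrections that preserve earlier values goes back to [3]. What is new is the exact accounting of what a derivative value can achieve (Lemmas 3.3–3.7), including values taken far from the current iterate.

## 2. Local convergence analysis of a midpoint method with memory

We use Smale's form [11] of the gamma-condition, which implies the one in [1].

**Definition 2.1.** *Let $\gamma>0$. The function $f$ satisfies the $\gamma$-condition at $x^*$ if $f(x^*)=0\ne f'(x^*)$, if $f$ is the sum of its Taylor series for $|x-x^*|<1/\gamma$, and if*

$$|f^{(j)}(x^*)|\le j!\,\gamma^{j-1}|f'(x^*)|\qquad(j\ge2).$$

Given $x_0,y_0$, compute $x_1,y_1$ by (1.2). For $n\ge1$ put $z_n=(x_n+y_n)/2$, and call a function $g$ *$n$-null* if

$$g(x_i)=g'(z_i)=0\qquad(1\le i\le n).$$

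Let $P_n$ be the polynomial of degree less than $2n$ for which $f-P_n$ is $n$-null. Let $\omega_n$ be the monic $n$-null polynomial of degree $2n$. The method is

$$x_{n+1}=\text{the zero of }P_n\text{ nearest to }x_n,\qquad
y_{n+1}=x_{n+1}-\frac{f(x_{n+1})}{P_n'(x_{n+1})+\beta_n\,\omega_n'(x_{n+1})}, \tag{2.1}$$

where

$$\beta_n=\begin{cases}f(x_{n+1})/\omega_n(x_{n+1})&\text{if }|f(x_{n+1})|<5\gamma^{2n-1}|f'(z_n)\,\omega_n(x_{n+1})|,\\ 0&\text{otherwise.}\end{cases} \tag{2.2}$$

If some $f(x_n)$ vanishes, the sequence stays at $x_n$. Each step uses one new value of $f$ and then one of $f'$. The test in (2.2) is needed because the midpoint rule makes $\omega_n(x_{n+1})$ unusually small.

The method commutes with affine changes of the variable, if $\gamma$ is rescaled accordingly, and with multiplication of $f$ by a constant. We may therefore assume

$$x^*=0,\quad\gamma=1,\quad f(u)=u+\sum_{j\ge2}f_ju^j,\quad|f_j|\le1 .$$

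Throughout this section $g_j$ is the $j$-th Taylor coefficient of $g$ at $0$, and $\lesssim$ means inequality up to an absolute constant. Put

$$L=100,\quad\delta=L^{-3},\quad\eta_0=1,\quad\eta_i=L|x_i|\ \ (i\ge1),\quad\Pi_n=(\eta_1\cdots\eta_n)^2,\quad\Pi_0=1.$$

We shall maintain the conditions

$$0<|x_1|\le\delta,\qquad0<|x_{i+1}|\le\delta|x_i|\ \ (1\le i<n),\qquad|y_i|\le\delta|x_i|\ \ (1\le i\le n). \tag{2.3}$$

Fix $\sigma\in\{0,1\}$. Let $k_n=0$, and let $k_i=2(n-i)+\sigma$ for $1\le i<n$. Call the indices $k_i$ and $k_i+1$ *bound*, and all others *free*. Thus the free indices are those with $j\ge2n+\sigma$, together with $j=2$ when $\sigma=1$. Define weights by

$$W_j=1\ \ (j\ge2n+\sigma),\qquad W_j=\eta_iW_{j+1}\ \ (j=k_i,\,k_i+1),\qquad W_2=\eta_nW_3\ \text{ if }\sigma=1 .$$

**Lemma 2.2.** *Assume (2.3). If $g$ is $n$-null and has bounded Taylor coefficients, then $M=\sup_j|g_j|/W_j$ equals the same supremum taken over the free indices.*

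**Proof.** Fix $i$ and write $k=k_i$, $x=x_i$ and $\zeta=z_i/x_i$, so that $|\zeta-\frac12|\le\delta$. Put

$$G_j=\frac{g_jx^j}{W_k|x|^k},\qquad T_j=\frac{W_j|x|^j}{W_k|x|^k},$$

so that $|G_j|\le MT_j$. The ratio $W_j/W_{j+1}$ is at least $\eta_i$ for $j\ge k$, and at most $\delta\eta_i$ for $j<k$. Hence

$$T_k=1,\qquad T_{k+1}=L^{-1},\qquad T_{k+m}\le L^{-m},\qquad T_{k-m}\le L^{-2m}.$$

The conditions $g(x_i)=g'(z_i)=0$ read $\sum G_j=0$ and $\sum j\zeta^{j-1}G_j=0$.

If $k=0$, the second equation gives $|G_1|\le2ML^{-2}$. If $k\ge2$, write it as $\sum\tau_jG_j=0$ with $\tau_j=(j/k)\zeta^{j-k}$. Then

$$\tau_k=1,\qquad|\tau_{k+1}|\le0.765,\qquad|\tau_{k+m}|\le1,\qquad|\tau_{k-m}|\le3^m .$$

Subtracting the two equations gives $0.235\,|G_{k+1}|\le7ML^{-2}$.

In both cases $|G_{k+1}|\le30ML^{-2}$, and the first equation then gives $|G_k|\le33ML^{-2}$. So $|g_j|/W_j\le M/2$ for every bound index $j$. Since $M$ is finite, the lemma follows. $\diamond$

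**Theorem 2.3.** *There is an absolute constant $r_0>0$ with the following property. Let $f$ satisfy the $\gamma$-condition at $x^*$, and let $|x_0-x^*|,|y_0-x^*|\le\varepsilon/\gamma$ with $0<\varepsilon\le r_0$. Then method (2.1) is well defined, and*

$$\gamma\,|x_n-x^*|\le\varepsilon^{\lambda^n/4}\qquad(n\ge0). \tag{2.4}$$

**Proof.** The initial step gives $|x_1|\lesssim\varepsilon^2$ and $|y_1|\lesssim\varepsilon|x_1|$. We may suppose that no iterate is $0$. Then (2.3) holds for $n=1$ if $r_0$ is small. Assume that it holds for $n$.

*The interpolation error.* By Lemma 2.2 with $\sigma=0$, an $n$-null polynomial of degree less than $2n$ is zero. So $P_n$ and $\omega=\omega_n$ exist and are unique. Put $g=f-P_n$. The free coefficients of $g$ and $\omega$ have modulus at most $1$, and the lemma gives

$$|g_j|,\ |\omega_j|\le\Pi_n\eta_n^{-j}\ \ (j\ge0),\qquad|g_j|\le\Pi_{n-1}\eta_{n-1}^{2-j}\ \ (j\ge2). \tag{2.5}$$

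Now take $\sigma=1$. The coefficient of $u^2$ in $\omega$ is nonzero, since otherwise all free coefficients of $\omega$ would vanish. Choose $\beta^*$ so that $R=g-\beta^*\omega$ has $R_2=0$. The lemma gives $|R_j|\le\min\{1,\Pi_n\eta_n^{1-j}\}$. In particular $|\beta^*|=|f_{2n}-R_{2n}|\le2$. For complex $u$ with $|u|\le3|x_n|$ we obtain

$$|g(u)|\le2\Pi_n,\quad|g'(u)|,\,|\omega'(u)|\le\frac{2\Pi_n}{\eta_n},\quad|R(u)|\le2\Pi_n\eta_n,\quad|R'(u)|\le2\Pi_n. \tag{2.6}$$

*The iterate $x_{n+1}$.* On this disc $|P_n(u)-u|\lesssim\eta_n^2$ and $|P_n'(u)-1|\lesssim\eta_n$. By Rouché's theorem $P_n$ has exactly one zero there. This zero is real and has modulus at most $2|g_0|\le2\Pi_n$, so it is the zero nearest to $x_n$.

We also have

$$0=g(x_n)-x_ng'(z_n)=g_0-g_2x_ny_n+\sum_{j\ge3}g_jx_n\big(x_n^{j-1}-jz_n^{j-1}\big).$$

Therefore (2.5) gives

$$|x_{n+1}|\le2\Pi_n,\qquad|x_{n+1}|\lesssim\Pi_{n-1}\eta_n\Big(|y_n|+\frac{\eta_n^2}{\eta_{n-1}}\Big). \tag{2.7}$$

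*The iterate $y_{n+1}$.* Write $x=x_{n+1}$ and $\beta=\beta_n$. We have $f(x)=\beta^*\omega(x)+R(x)$ and $4\le5|f'(z_n)|\le6$.

In the first case of (2.2), $\beta-\beta^*=R(x)/\omega(x)$ and $|f(x)|\le6|\omega(x)|$. In the second case $|\beta^*\omega(x)|\le|f(x)|/2$, so $|f(x)|\le2|R(x)|$. In both cases

$$|\beta-\beta^*|\le8,\qquad|x|\,|\beta-\beta^*|\lesssim|R(x)|\lesssim\Pi_n\eta_n .$$

The denominator in (2.1) equals $f'(x)-R'(x)+(\beta-\beta^*)\omega'(x)$, which is $1+O(\eta_n)$. By (2.6),

$$|y_{n+1}|\lesssim|x|^2+|x|\,\Pi_n+|x|\,|\beta-\beta^*|\,\frac{\Pi_n}{\eta_n}.$$

Consequently

$$|y_{n+1}|\lesssim\eta_n|x_{n+1}|,\qquad|y_{n+1}|\lesssim\Pi_n^2. \tag{2.8}$$

For a small absolute $r_0$, the first estimates in (2.7) and (2.8) give (2.3) for $n+1$.

*The rate.* Let $\ell_n=\log(1/\eta_n)$. By (2.7) and (2.8) there is an absolute constant $A>0$ such that, for $n\ge2$,

$$\ell_{n+1}+A\ge\min\Big\{\ell_n+6\sum_{i=1}^{n-1}\ell_i,\ \ 3\ell_n+\ell_{n-1}+2\sum_{i=1}^{n-2}\ell_i\Big\}. \tag{2.9}$$

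Put $h=\frac14\log(1/\varepsilon)$. We claim that $\ell_n\ge h(\lambda^n+2)$ for $n\ge1$. For $n=1,2$ this follows from $\ell_1\ge8h-O(1)$ and $\ell_2\ge16h-O(1)$.

Suppose the claim holds up to $n\ge2$. Since $\lambda-1=\sqrt6$, the two expressions in (2.9) are at least

$$h\big(\lambda^{n+1}+14-\sqrt6\,\lambda\big)\qquad\text{and}\qquad h\Big(\lambda^{n-1}\big(3\lambda+1+\tfrac2{\sqrt6}\big)+8-\tfrac{2\lambda}{\sqrt6}\Big).$$

We have $3\lambda+1+2/\sqrt6>12>\lambda^2$, so both exceed $h(\lambda^{n+1}+2)+3h$. Taking $r_0$ so small that $3h\ge A$ proves the claim, and with it (2.4). $\diamond$

**Corollary 2.4.** *Modify (2.1) for $n\ge2$ by interpolating only at $i=n-1,n$. Then $P_n$ has degree at most $3$, $\omega_n$ is quartic, and $\gamma^3$ replaces $\gamma^{2n-1}$ in (2.2). Under the hypotheses of Theorem 2.3, with $r_0$ decreased if necessary, this method has $R$-order at least $\mu=1+\sqrt5$.*

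**Proof.** Apply the preceding argument to the last two pairs of points. In (2.7) and (2.8), $\Pi_n$ becomes $\eta_{n-1}^2\eta_n^2$ and $\Pi_{n-1}$ becomes $\eta_{n-1}^2$. So for $n\ge3$,

$$\ell_{n+1}+A\ge\min\{\ell_n+6\ell_{n-1}+4\ell_{n-2},\ 3\ell_n+\ell_{n-1}\}.$$

Now $\mu^3=\mu^2+6\mu+4$ and $\mu^2<3\mu+1$. For small $r_0$ there is $h>0$ with $\ell_n\ge h\mu^n+A$ for $n\le3$, and induction extends this to all $n$. $\diamond$

## 3. The maximal order

**Definition 3.1.** *An alternating method starts from $x_0=0$. In step $n=0,1,\dots$ it chooses $x_n\in[-1,1]$ and receives $f(x_n)$, then chooses $z_n\in[-1,1]$ and receives $f'(z_n)$. Together with $x_n$ it announces an approximation $\hat x_n\in[-1,1]$, which may be $x_n$ itself. Each choice is an arbitrary function of the values already received.*

Let $\mathcal F$ be the class of functions that are holomorphic in $|u|<2$, real on the real axis, and satisfy $|f(u)-u|\le\frac1{10}$. By Cauchy's estimates, each $f\in\mathcal F$ has $|f'-1|\le\frac1{10}$ on $[-1,1]$, has a unique zero $x^*$ there, and satisfies the $\gamma$-condition with $\gamma=1$.

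We call $x_n$ a *function node* and $z_n$ a *derivative node*. A polynomial $p$ *satisfies* these nodes if $p(x_n)=0$ and $p'(z_n)=0$, respectively. Adding such a polynomial to $f$ does not change the value received. We must show that polynomials which satisfy all earlier nodes can still move the zero far enough.

Only powers of a small parameter matter in this question. To discard constants uniformly in the nodes, we use Robinson's valuation (see [9]). Fix a sequence $\varepsilon_\nu\to0$ in $(0,1)$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathbb K=\mathbb R^{\mathbb N}/\mathcal U$, let $\varepsilon\in\mathbb K$ be the class of $(\varepsilon_\nu)$, and put

$$v(x)=\lim_{\mathcal U}\frac{\log|x_\nu|}{\log\varepsilon_\nu}\in[-\infty,\infty].$$

Then $v(x+y)\ge\min\{v(x),v(y)\}$, and $v(xy)=v(x)+v(y)$ when the sum is defined. The set $O=\{v\ge0\}$ is a valuation ring with maximal ideal $\{v>0\}$. Its residue field $\Bbbk$ contains $\mathbb R$. A bar denotes reduction to $\Bbbk$.

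Below, $V$ is a $\mathbb K$-space of polynomials of degree at most a fixed $N$, and $\Lambda(V)$ is the set of its members with all coefficients in $\varepsilon O$. Given a *centre* $\alpha\in O$, the *level* of a point $\xi$ is $v(\xi-\alpha)$. Put

$$d_j(V)=\inf\{v(p^{(j)}(\alpha)):\ p\in\Lambda(V),\ p(\alpha)=\dots=p^{(j-1)}(\alpha)=0\}.$$

For $p,q\in\Lambda(V)$ we have

$$d_0(V)+d_1(V)\le v\big((pq'-p'q)(\alpha)\big). \tag{3.1}$$

Indeed, we may assume $q(\alpha)\ne0$ and $p(\alpha)/q(\alpha)\in O$, and then test with $q$ and $p-(p(\alpha)/q(\alpha))q$.

Let $t\ge0$ be real. A sequence $p_0,\dots,p_J\in\Lambda(V)$ is a *weak $t$-frame* with real *exponents* $e_j$ if $e_j+jt$ is nondecreasing in $j$ and

$$p_j(\alpha+\varepsilon^tU)=A_j\varepsilon^{jt}Q_j(U),\qquad v(A_j)=e_j,\qquad Q_j\in U^j+U^{j+1}O[U]. \tag{3.2}$$

It is a *$t$-frame* if, moreover, $\bar Q_j=U^j$. In either case $d_j(V)\le e_j$. A weak $t$-frame is a $t'$-frame, with the same exponents, for every $t'>t$.

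We say that $\alpha$ is *$\rho$-generic* for $V$ if some $O$-basis of $\Lambda(V)$ is a weak $\rho$-frame. Such a basis is triangular at $\alpha$, so its exponents are exactly the numbers $d_j(V)$.

**Lemma 3.2.** *Let $\alpha_0\in O$ and $\rho>0$. For all $\theta\in O$ whose residues avoid a certain finite set, the centre $\alpha_0+\varepsilon^\rho\theta$ is $\rho$-generic for $V$, and the numbers $d_j(V)$ do not depend on $\theta$.*

**Proof.** Write polynomials in the variable $U=(u-\alpha_0)/\varepsilon^\rho$, and let $\Lambda^\rho=V\cap O[U]$. Over a valuation ring, a subspace of $\mathbb K^{N+1}$ meets $O^{N+1}$ in a free direct summand, and matrices have a Smith normal form. Also $\varepsilon^{N\rho+1}\Lambda^\rho\subseteq\Lambda(V)\subseteq\Lambda^\rho$. Hence $\Lambda^\rho$ has a basis $G_0,G_1,\dots$ such that the $\varepsilon^{\mu_j}G_j$ form a basis of $\Lambda(V)$, with real $\mu_0\le\mu_1\le\cdots$.

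The $\bar G_j$ are linearly independent over $\Bbbk$, which has characteristic zero. So for each $j$ the Wronskian of $\bar G_0,\dots,\bar G_j$ is a nonzero polynomial. Exclude the zeros of these Wronskians.

For any remaining $\theta$, the leading principal minors of $[G_j^{(i)}(\theta)]$ are units. By adding to $G_j$ an $O$-combination of its predecessors, we can make it vanish to order $j$ at $\theta$, with a unit $j$-th derivative. The $\varepsilon^{\mu_j}G_j$ still form a basis of $\Lambda(V)$, because $\mu_j$ is nondecreasing. This basis is a weak $\rho$-frame with exponents $\mu_j-j\rho$. $\diamond$

**Lemma 3.3.** *Let $V'\subseteq V$ have codimension at most $1$, let $\dim V\ge2$, and let $\alpha$ be $\rho$-generic for $V$.*

*(i) If $\alpha$ is $\rho'$-generic for $V'$ and $\rho'>\rho$, then $d_j(V')\le d_{j+1}(V)+\rho'$ for $j+1<\dim V$.*

*(ii) If $V'$ is defined by a derivative node $z$ of level greater than $\rho$, then $d_0(V')\le d_1(V)+\rho$.*

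**Proof.** Let $(p_i)$ be the generic basis for $V$, and write $d_i=d_i(V)$.

(i) Let $(q_i)$ be the generic basis for $V'$. By counting dimensions, some $p\ne0$ lies both in the span of $p_0,\dots,p_{j+1}$ and in the span of $q_j,q_{j+1},\dots$. Scale it so that its coordinates in $(p_i)$ lie in $O$ and one of them is a unit. Then $p\in\Lambda(V')$, so its coordinates in $(q_i)$ also lie in $O$.

Consider the coefficients of $p(\alpha+\varepsilon^{\rho'}U)$. The expansion in $(q_i)$ shows that all of them have valuation at least $d_j(V')+j\rho'$. Since $(p_i)$ is a $\rho'$-frame, one of them has valuation at most $d_{j+1}+(j+1)\rho'$. This proves (i).

(ii) By (3.2), $v(p_0'(z))\ge d_0-\rho$ and $v(p_1'(z))=d_1$. Also $d_0\le d_1+\rho$. Therefore

$$\varepsilon^{d_1+\rho-d_0}\Big(p_0-\frac{p_0'(z)}{p_1'(z)}\,p_1\Big)$$

lies in $\Lambda(V')$. Its value at $\alpha$ has valuation $d_1+\rho$. $\diamond$

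**Lemma 3.4.** *Let $V$ have a $t$-frame with exponents $e_0,\dots,e_J$. Let $\xi_1,\dots,\xi_m$ be points of level $t$, not necessarily distinct, and put*

$$\pi(U)=\prod_{i=1}^m\Big(1-\frac{\varepsilon^tU}{\xi_i-\alpha}\Big).$$

*Consider either (i) the subspace of those $p$ which are divisible by $\prod(u-\xi_i)$, or (ii) the subspace of those $p$ for which $p'$ is divisible by this product. Each has a weak $t$-frame with exponents $e_{j+m}+mt$, $0\le j\le J-m$. In case (ii) its polynomials (3.2) have the reductions*

$$1\quad(j=0),\qquad j\int_0^UY^{j-1}\bar\pi(Y)\,dY\quad(j\ge1). \tag{3.3}$$

**Proof.** The leading coefficient of $\pi$ is a unit and $\pi(0)=1$. Hence $O[U]/(\pi)$ is free of rank $m$, and any $m$ consecutive powers of $U$ form a basis of $\Bbbk[U]/(\bar\pi)$. So $Q_{j+1},\dots,Q_{j+m}$ form a basis of $O[U]/(\pi)$, and so do their derivatives.

It follows that there are $\tau_i\in O$ for which $\tilde Q_j=Q_j+\sum_{i=1}^m\tau_iQ_{j+i}$ is divisible by $\pi$ in case (i), or has a derivative divisible by $\pi$ in case (ii). Since $e_i+it$ is nondecreasing, $A_{j+m}\varepsilon^{(j+m)t}\tilde Q_j$ is an $O$-combination of $p_j,\dots,p_{j+m}$. These polynomials form the required weak frame.

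In case (ii) the reduction of $\tilde Q_j$ is $U^j$ plus a combination of $U^{j+1},\dots,U^{j+m}$, and its derivative is divisible by $\bar\pi$. This forces (3.3). $\diamond$

Given a finite collection of nodes, define the *charge* of each node to be its level, with one exception. A derivative node that has the same level as some function node of the collection is charged twice its level. Let $m$ be the number of nodes, with the doubly charged ones counted twice.

**Lemma 3.5.** *Suppose that $V$ has a sequence with exponents $e_j$ which is a frame at the lowest level of the collection. Then the subspace satisfying all the nodes has a weak frame at the highest level, with exponents $e_{j+m}$ plus the total charge.*

**Proof.** Treat the levels in increasing order. At a level that contains only derivative nodes, use Lemma 3.4(ii). At any other level use Lemma 3.4(i), listing each derivative node twice. $\diamond$

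Double charging is too wasteful at the last level, which is where the midpoint rule acts. There we need the following sharper statement.

**Lemma 3.6.** *Let $m\in\{1,2\}$, and let $V$ have a $t$-frame with $e_j\le E$ for $2\le j\le J$, where $J\ge2m+2$. Let $V'$ be the subspace satisfying $m$ derivative nodes and one function node, all of level $t$. Then $d_j=d_j(V')$, $0\le j\le J-2m-1$, satisfy one of the following:*

*(i) $d_0\le E+(m+1)t$;*

*(ii) $d_0+d_1\le2E+(3m+1)t$, and $d_j\le E+(m+1)t$ for $j\ge2$;*

*(iii) $m=2$, and $d_j\le E+4t$ for all $j$.*

**Proof.** Impose the derivative nodes by Lemma 3.4(ii). Denote the resulting data in (3.2) again by $A_j,Q_j$, so that $v(A_l)\le E+mt$ for $l\ge1$. Let $X$ be the $U$-coordinate of the function node. It is a unit.

Call $l$ *exceptional* if $\bar Q_l(\bar X)=0$. By (3.3), $0$ is not exceptional, and for $l\ge1$

$$\bar Q_l(\bar X)=l\,\bar X^l\sum_{i=0}^m\frac{\bar\pi_i\bar X^i}{l+i},$$

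where $\bar\pi_i$ are the coefficients of $\bar\pi$. The sum is a nonzero rational function of $l$, since $\bar\pi_0=1$, and its numerator has degree at most $m$. So there are at most $m$ exceptional indices.

If $l>j$ is not exceptional, then $A_l\varepsilon^{lt}\big(Q_j-Q_j(X)Q_l/Q_l(X)\big)$ lies in $\Lambda(V')$. It shows that

$$d_j\le E+(m+l-j)t. \tag{3.4}$$

If $1$ is not exceptional, (3.4) gives (i).

Suppose next that the exceptional indices are $1,\dots,m$. Then (3.4) with $l=j+1$ gives the second part of (ii). For $l=1$ and $l=m+1$ put $S_l=Q_l-Q_l(X)Q_0/Q_0(X)$, so that $A_l\varepsilon^{lt}S_l\in\Lambda(V')$. We have

$$\bar S_1(0)=0,\qquad\bar S_1'(0)=1,\qquad\bar S_{m+1}(0)\ne0 .$$

So the Wronskian of $S_1$ and $S_{m+1}$ at $U=0$ is a unit. Returning to the variable $u$ and using (3.1), we get

$$d_0+d_1\le v(A_1)+v(A_{m+1})+(m+1)t\le2E+(3m+1)t .$$

In the remaining case $m=2$, the index $1$ is exceptional and $2$ is not. Then no two consecutive indices are exceptional, and (3.4) gives (iii). $\diamond$

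The next lemma is the core of the argument. Its statement concerns ordinary real numbers.

**Lemma 3.7.** *For every $n\ge1$ there is $\varepsilon^{(n)}>0$ with the following property. Let $0<\varepsilon<\varepsilon^{(n)}$ and $|\alpha_0|\le\frac12$. Suppose that nodes $x_0,z_0,\dots,x_{n-1},z_{n-1}\in[-1,1]$ are announced in this order, and that a point $\hat x_k\in[-1,1]$ is announced with $x_k$. The $m$-th node is answered by a real number $\alpha_m$ and a real polynomial $p_m$ of degree at most $3n+2$. Each announcement is an arbitrary function of the preceding answers. Then the answers can be chosen so that:*

*(a) $0<|\alpha_m-\alpha_{m-1}|\le\varepsilon/(2n)$ and $p_m(\alpha_m)=\alpha_m-\alpha_{m-1}$;*

*(b) $p_m$ satisfies the first $m-1$ nodes, and its coefficients have modulus at most $\varepsilon^{1/2}$;*

*(c) $x_k$, $z_k$ and $\hat x_k$ are at distance at least $\varepsilon^{4\lambda^k}$ from $\alpha_{2n}$.*

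**Proof.** If the lemma fails, there are numbers $\varepsilon_\nu\to0$, starting points and announcement rules for which no such answers exist. Form $\mathbb K$ from this sequence and apply the rules coordinatewise. It suffices to find answers over $\mathbb K$ that satisfy (a)–(c), because these finitely many conditions then hold in some coordinate $\nu$.

Let $N=3n+2$, and let $V_m$ be the space of polynomials of degree at most $N$ that satisfy the first $m$ nodes. At every centre, the polynomials $\varepsilon(u-\alpha)^j$ form a basis of $\Lambda(V_0)$ and a $t$-frame for every $t\ge0$, with all exponents equal to $1$. All nodes will have nonnegative level.

**Step 1: the state.** Before step $k$ we shall have a triple $(a,b,c)$ of positive reals such that, at the current centre,

$$d_0(V_{2k})\le a,\qquad d_1(V_{2k})\le b,\qquad d_j(V_{2k})\le c\quad(2\le j\le3(n-k)+2). \tag{3.5}$$

Initially $(a,b,c)=(1,1,1)$. Put

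$$\kappa=\sqrt6-2,\qquad C=2a+c,\qquad\Phi=2a+\kappa b+c .$$

The next triple $(a',b',c')$ will always have one of the forms

$$\text{(I)}\ \ (C+\vartheta,\,C-\vartheta,\,C),\ \ 0\le\vartheta\le b;\qquad\text{(II)}\ \ (C,\,C+b,\,C+b);\qquad\text{(III)}\ \ (\Phi,\Phi,\Phi).$$

We have $3+\kappa=\lambda$ and $1+\kappa<2-\kappa=\lambda\kappa$. It follows that $\Phi'\le\lambda\Phi$ in all three cases. Hence $\Phi\le\lambda^{k+1}$ before step $k$. By induction we also have

$$0<b\le c,\qquad\tfrac23c\le a\le\tfrac32c,\qquad a'\ge C,\qquad c'\ge C,\qquad a'+b'\ge2C. \tag{3.6}$$

For this induction, note that the first two conditions imply $C\ge2b$.

**Step 2: the answers.** Put $\rho_0=0$. In step $k$ use the radii $\rho_{2k+1}=a$ and $\rho_{2k+2}=a+b$. By (3.6) the sequence $(\rho_m)$ is strictly increasing.

After the $m$-th node is announced, set $\alpha_m=\alpha_{m-1}+\varepsilon^{\rho_m}\theta$. Choose the real number $\theta\in(0,1/(2n))$ outside the finite set that Lemma 3.2 excludes for $V_m$. Choose it also so that the points just announced have level at most $\rho_m$; this excludes at most two more values.

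Every later centre differs from $\alpha_m$ by an element of valuation greater than $\rho_m$. So it is still $\rho_m$-generic for $V_m$, with the same numbers $d_j(V_m)$, and the levels of the points already announced do not change.

We have $d_0(V_{2k})\le a$, and Lemma 3.3(i) gives $d_0(V_{2k+1})\le a+b$. Thus $d_0(V_{m-1})\le\rho_m$ for each $m$. An $O$-multiple of the first member of the generic basis of $\Lambda(V_{m-1})$ therefore takes the value $\alpha_m-\alpha_{m-1}$ at $\alpha_m$. We choose it as $p_m$. This gives (a) and (b). Since $a+b\le\Phi\le\lambda^{k+1}<4\lambda^k$, we also get (c).

It remains to show that (3.5) passes from step $k$ to step $k+1$ with one of the triples (I)–(III).

**Step 3: preliminary estimates.** Let $t\le a$ and $s\le a+b$ be the levels of $x_k$ and $z_k$. All frames below are taken at the centre $\alpha_{2k+2}$. Write $d_j'=d_j(V_{2k+2})$ for $0\le j\le3(n-k)-1$. The lemmas will consume at most three indices for each step treated, as the ranges in (3.5) allow.

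Two applications of Lemma 3.3(i) give $d_j'\le C+b$. It is therefore enough to prove one of the following statements:

* **(A)** $d_0'\le C$. Then (II) is valid.
* **(B)** $d_0'+d_1'\le2C$, and $d_j'\le C$ for $j\ge2$. Then either (A) holds, or (I) is valid with $\vartheta=d_0'-C$.
* **(C)** $d_j'\le\Phi$ for all $j$. Then (III) is valid.

If $s>a$, Lemma 3.3(ii) and (i) give

$$d_0'\le d_1(V_{2k+1})+a\le d_2(V_{2k})+2a\le C .$$

So (A) holds, and *in this case we always choose (II)*.

This convention gives two more invariants. Before step $k$, let $T$ be $1$ plus the sum of the levels of all nodes, and let $D$ be the sum of the levels of the derivative nodes. Then

$$T\le c,\qquad D\le\min\{a,c\}. \tag{3.7}$$

Indeed, in step $k$ the sum $T$ grows by at most $2a$ if $s\le a$, and by at most $2a+b$ if $s>a$. In the latter case $c'=c+2a+b$. The sum $D$ becomes at most $2a+b\le C\le a'$, and always $D\le T$.

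From now on let $s\le a$. If $k\ge1$, denote the previous triple by $(a_-,b_-,c_-)$ and the level of $z_{k-1}$ by $s_-$. Put $r=a_-+b_-$, so that $s_-\le r$.

**Step 4: the case $k=0$ or $\min\{t,s\}>r$.** Here $V_{2k}$ has a frame at the level $\min\{t,s\}$ whose exponents obey (3.5). If $t\ne s$, Lemma 3.5 gives $d_0'\le c+t+s\le C$, which is (A). If $t=s$, Lemma 3.6 with $m=1$ and $E=c$ gives (A) or (B).

**Step 5: the case $k\ge1$ and $\min\{t,s\}\le r$.** Put $K=2a_-+c_-$. By (3.6),

$$r\le a_-+c_-<K\le a,\qquad\Phi\ge a+(2+\kappa)K. \tag{3.8}$$

All nodes that precede $z_{k-1}$ have level at most $a_-$. By (3.7), whatever nodes are added to them, their total charge plus $1$ is at most

$$E_0=c_-+\min\{a_-,c_-\}+a_-\le K .$$

The nodes $z_{k-1}$ and $z_k$ can be doubly charged only if their level equals $t$ or is at most $a_-$. We distinguish three cases.

*Case 1: $s_-\le a_-$.* Including $z_{k-1}$, the total charge plus $1$ is at most $E_1=E_0+2a_-$. Note that

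$$E_1\le4a_-+c_-,\qquad E_1\le3a_-+2c_- .$$

Suppose first that $t=s>a_-$, so that $t\le r$. Starting from $V_0$, Lemma 3.5 gives $V_{2k}$ a $t$-frame with exponents at most $E_1$. Moreover

$$E_1+2t\le(4a_-+c_-)+2(a_-+c_-)=3K\le C .$$

So Lemma 3.6 with $m=1$ gives (A) or (B).

Otherwise $z_k$ is doubly charged only if $s\le a_-$. Since $\min\{t,s\}\le r$, the charges of $x_k$ and $z_k$ add up to at most $a+\max\{2a_-,r\}$. Lemma 3.5, applied to $V_0$ and all the nodes, gives

$$d_j'\le E_1+a+\max\{2a_-,\,a_-+c_-\}\le a+5a_-+2c_-\le a+(2+\kappa)K\le\Phi .$$

The third inequality is $(1-2\kappa)a_-\le\kappa c_-$, which follows from $a_-\le\frac32c_-$. So (C) holds.

In the remaining two cases $s_->a_-$. The previous transition was then (II), so

$$a=K,\qquad b=c=K+b_-,\qquad2r\le c,\qquad\Phi=2K+(1+\kappa)c. \tag{3.9}$$

*Case 2: $s_->a_-$ and $\min\{t,s\}\le a_-$.* Apply Lemma 3.5 to $V_0$ and all the nodes.

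If $t\le a_-$, the charges of $z_{k-1}$, $x_k$ and $z_k$ are at most $r$, $a_-$ and $K$, respectively. Hence

$$d_j'\le2K+r+a_-\le2K+c\le\Phi .$$

If $s\le a_-<t$, the charge of $z_k$ is at most $2a_-$. The charges of $z_{k-1}$ and $x_k$ add up to at most $\max\{K+r,3r\}\le c+r$. Also $\kappa c\ge\frac83\kappa a_-\ge a_-$. Hence

$$d_j'\le K+2a_-+c+r\le2K+c+a_-\le\Phi .$$

In both situations (C) holds.

*Case 3: $s_-,t,s>a_-$.* This time we start from $V_{2k-1}$, for which the centre is $a_-$-generic. By Lemma 3.3(i), the exponents of its generic basis are at most $E=a_-+c_-$. Note that $E+r=c$.

Suppose that $s_-,t,s$ are not all equal. In the collection $z_{k-1},x_k,z_k$, at most one derivative node is then doubly charged, and its level is at most $r$. Since $t+s\le a+r$, Lemma 3.5 gives

$$d_j'\le E+r+(a+r)+r\le a+2c\le\Phi .$$

The last inequality uses $a\ge\frac23c$. So (C) holds.

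Finally suppose that $s_-=t=s$. Then $t\le r\le c/2$ and $E+t\le c$. By (3.6) and (3.9), $C\ge\frac73c$ and $\Phi\ge(\frac73+\kappa)c$. Therefore

$$E+3t\le2c\le C,\qquad2E+7t\le\tfrac92c\le2C,\qquad E+4t\le\tfrac52c\le\Phi .$$

The three alternatives of Lemma 3.6 with $m=2$ now give (A), (B) and (C), respectively. This completes the induction. $\diamond$

**Theorem 3.8.** *Let an alternating method be given.*

*(a) For every $n$ and every $0<\varepsilon<\varepsilon_0(n)$, where $\varepsilon_0(n)$ does not depend on the method, there is a polynomial $f\in\mathcal F$ with*

$$|x^*|\le\varepsilon,\qquad|\hat x_n-x^*|\ge\varepsilon^{4\lambda^n}.$$

*(b) For every $\varepsilon_*>0$ there is $f\in\mathcal F$ with $|x^*|\le\varepsilon_*$ such that, for every $p>\lambda$,*

$$|\hat x_n-x^*|\ge\exp(-p^n)\qquad\text{for all sufficiently large }n .$$

**Proof.** (a) Use Lemma 3.7 with $n+1$ steps and $\alpha_0=0$. Starting from $f_0(u)=u$, define

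$$f_m=f_{m-1}-\frac{f_{m-1}(\alpha_m)}{\alpha_m-\alpha_{m-1}}\,p_m, \tag{3.10}$$

and give the method the value of $f_m$ or $f_m'$ at the $m$-th node. The method's choices are then functions of the earlier answers, as the lemma requires.

By induction $f_m(\alpha_m)=0$, the quotient in (3.10) has modulus at most $2$, and $f_m\in\mathcal F$ for small $\varepsilon$. By property (b) of the lemma, later corrections do not change the values already given. So the method behaves in the same way on the last function $f_{2n+2}$, and properties (a) and (c) give the assertion.

(b) We repeat this construction in blocks of increasing length.

*The invariant.* At the start of a block we have a polynomial in $\mathcal F$ with zero $\alpha$, the list of all points $\xi$ announced so far, and a number $\Delta\in(0,1)$ such that

$$\prod_\xi\Big(\frac{|\xi-\alpha|}6\Big)^2\ge\Delta. \tag{3.11}$$

Every factor is less than $1$, so $|\xi-\alpha|\ge6\Delta$ for each $\xi$. For the first block the polynomial is $u$, the list is empty, and $\Delta$ is as small as we wish.

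*One block.* For a block of $n$ steps use Lemma 3.7 with $\alpha_0=\alpha$ and $\varepsilon=\Delta^{10n+10}$. We must modify $p_m$ so that it also satisfies the nodes of earlier blocks.

Choose a circle $\Gamma$ about $\alpha$, of radius between $\Delta/2$ and $\Delta$, at distance at least $\Delta/(10n)$ from the first $m-1$ nodes of the present block. This is possible because the forbidden radii have total length at most $2\Delta/5$. Define two polynomials:

* $\Omega$ is $u-\alpha_m$ times the product of $(u-\xi)^2$ over those of the $m-1$ nodes that lie inside $\Gamma$;
* $q$ is the product of $(u-\xi)^2$ over those that lie outside $\Gamma$ and over all points of earlier blocks.

Put

$$\tilde p_m(u)=\frac{q(u)}{2\pi i}\int_\Gamma\frac{p_m(w)}{q(w)\,\Omega(w)}\,\frac{\Omega(w)-\Omega(u)}{w-u}\,dw .$$

This is $q$ times the Hermite interpolant of $p_m/q$ at the zeros of $\Omega$. So $\tilde p_m$ is a real polynomial divisible by $q$, and $\tilde p_m-p_m$ is divisible by $\Omega$. Thus $\tilde p_m$ satisfies all preceding nodes, and $\tilde p_m(\alpha_m)=\alpha_m-\alpha_{m-1}$.

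Let $|u|\le2$ and $w\in\Gamma$. For a point $\xi$ of an earlier block, $|u-\xi|\le3$ and $|w-\xi|\ge|\alpha-\xi|/2$. By (3.11) these points contribute at most $1/\Delta$ to $|q(u)/q(w)|$. There are at most $4n+1$ other linear factors in $q(w)\Omega(w)$, each of modulus at least $\Delta/(10n)$. Hence

$$\max_{|u|\le2}|\tilde p_m(u)|\le\mathrm{const}(n)\,\Delta^{-4n-2}\varepsilon^{1/2}\le\frac{\Delta}{4n},$$

provided that $\Delta$ is below a threshold $\Delta^{(n)}$. We take this threshold so small that Lemma 3.7 applies and $\varepsilon\le\frac16$.

Use $\tilde p_m$ in place of $p_m$ in (3.10). The whole block changes the function by at most $\Delta$ on $|u|\le2$, and moves its zero by at most $\varepsilon$.

At the new zero, each old factor in (3.11) is at least the square of its former value. Each of the $3n$ new factors is at least $(\varepsilon^{4\lambda^n}/6)^2\ge\varepsilon^{10\lambda^n}$. Therefore (3.11) holds for the next block with $\Delta$ replaced by

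$$\Delta^{700\,n^2\lambda^n}. \tag{3.12}$$

*The limit.* Let $n_j$ and $\Delta_j$ belong to block $j$. Take $n_1=1$. Put $n_{j+1}=n_j+1$ if $\Delta_{j+1}<\Delta^{(n_j+1)}$, and $n_{j+1}=n_j$ otherwise. Then $n_j\to\infty$. With $N_j=n_1+\dots+n_j$ we have $n_j=o(N_j)$, and (3.12) gives

$$\log\log\frac1{\Delta_{j+1}}=(1+o(1))\,N_j\log\lambda. \tag{3.13}$$

Since $\sum\Delta_j\le2\Delta_1$, a small $\Delta_1$ keeps all the functions in $\mathcal F$. They converge uniformly on $|u|<2$ to some $f\in\mathcal F$ with $|x^*|\le\varepsilon_*$. All values given to the method are values of $f$ and $f'$.

After block $j$ the zero moves by at most $\Delta_{j+1}$ in total. At the end of that block, each point announced in it is at distance at least $6\Delta_{j+1}$ from the zero. Hence $|\hat x_k-x^*|\ge\Delta_{j+1}$ for $N_{j-1}\le k<N_j$. For these $k$ we have $N_j=(1+o(1))k$, so (3.13) proves (b). $\diamond$

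**Corollary 3.9.** *(i) The largest $R$-order that an alternating method can guarantee for all $f\in\mathcal F$ with $x^*$ sufficiently near $0$ is $1+\sqrt6$. For each fixed $n$ and all sufficiently small $\varepsilon$, the smallest possible worst-case error after $n$ steps, over $f\in\mathcal F$ with $|x^*|\le\varepsilon$, lies between $\varepsilon^{4\lambda^n}$ and $\varepsilon^{\lambda^n/4}$.*

*(ii) Let $X\ne\{0\}$ be a real Banach space. Consider a deterministic method that starts at $0$ and evaluates $F$ and its Fréchet derivative $F'$ alternately at points of the closed unit ball. The lower bounds of Theorem 3.8 hold for this method, with analytic operators $F$ into $X$ that satisfy the $\gamma$-condition with $\gamma=1$.*

**Proof.** Part (i) combines Theorem 3.8 with Theorem 2.3 for $\gamma=1$ and $x_0=y_0=0$.

For (ii), choose $e\in X$ and $\varphi\in X^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$. For $f\in\mathcal F$ put

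$$F(x)=x+\big(f(\varphi(x))-\varphi(x)\big)e .$$

Its zero is $x^*e$, and $\|F'(x^*e)^{-1}F^{(j)}(x^*e)\|=|f^{(j)}(x^*)/f'(x^*)|$ for $j\ge2$. The values $F(x)$ and $F'(z)$ can be computed from $f(\varphi(x))$ and $f'(\varphi(z))$. A method for $F$ therefore defines an alternating method for $f$. Finally, $\|\hat x-x^*e\|\ge|\varphi(\hat x)-x^*|$, so Theorem 3.8 applies. $\diamond$

**Remark 3.10.** A method that evaluates $f'$ first in every step becomes alternating after one extra function value, so it obeys the same bound on the order. We make no claim about randomized methods or about other sequences of evaluations. Attainment is proved only in one variable, and Corollary 3.9(ii) need not be sharp in higher dimension.

**Remark 3.11.** Suppose that a derivative value costs $\theta$ times as much as a function value. Counting only evaluations, the efficiency index of (2.1) is $\lambda^{1/(1+\theta)}$. For $\theta\le0.78$ this exceeds $2$, which is the limit for methods that use function values alone [3]. For $\theta=1$ it is smaller than $2$.

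**Example 3.12.** As in [1], let $f(x)=e^x-1$, for which $x^*=0$ and $\gamma=\frac12$. Take $x_0=y_0=\varepsilon$. The table lists exponents $m$ for which $x_n=O(\varepsilon^m)$ as $\varepsilon\to0$. The last row follows from (2.7) and (2.8), and the others from the classical error recurrences. All four methods have used $n$ values of $f$ and $n$ values of $f'$ to obtain $x_n$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Newton | 2 | 4 | 8 | 16 | 32 | 64 |
| King–Werner (1.2) | 2 | 5 | 12 | 29 | 70 | 169 |
| Hermite interpolation of all data | 2 | 6 | 18 | 54 | 162 | 486 |
| Method (2.1) | 2 | 5 | 17 | 59 | 203 | 701 |
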